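\documentclass[10pt]{article}
\usepackage[letterpaper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Supp}{\operatorname{Supp}}

\title{A Short Proof of Support Recovery in Meta Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Wang and Honorio on meta sparse regression. For $T$ tasks with $l$ samples each, $p$ covariates and a common support of size $k$, it asserts that the pooled LASSO selects no false variable and has error $O(\lambda\sqrt k)$ once $Tl\gtrsim k\log(p-k)$. We give a short proof from one inequality, one identity and an elementary moment bound. It allows a smaller $\lambda$ and controls the error in $\ell_2$ rather than $\ell_\infty$. The original proof uses an independence property of the design that does not follow from its listed assumptions. With that property, we prove the theorem for every $k$. Without it, we prove the theorem for $k=O(\log^2(p-k))$ and show that it is false beyond this range.
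\end{abstract}

\section{Introduction}

A learner with only a few samples from a task can compensate by collecting many related tasks. This is the premise of \textbf{meta-learning}, and sparse linear regression is one of the simplest models in which the gain can be measured. Wang and Honorio \cite{WH} let the coefficients of each task be a random perturbation of one sparse vector. Their main theorem \cite[Theorem 3.1]{WH} says that a single LASSO, run on the pooled data, stays inside the common support even if each task has $O(1)$ samples. Pooling was later studied for precision matrices \cite{ZZH} and Ising models \cite{XH}.

The only proof of this theorem that we know is theirs. It follows the primal-dual witness analysis of Wainwright \cite{W}, which had already been adapted to noise that depends on a Gaussian design \cite{NLC}. The dual variable is solved for in closed form and split into three terms. Two of them are handled with Orlicz quasi-norms and a concentration theorem from \cite{GSS}. The estimation error is bounded last, by a second three-term decomposition.

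We keep the witness but reverse the order. The estimation error comes first, from a single inequality. The same inequality then controls the only delicate term of the dual variable, so nothing has to be solved for. Table \ref{tab} compares the two arguments.

\begin{table}[H]
\caption{The two proofs of common support recovery.}\label{tab}
\centering\small
\begin{tabular}{lp{5.6cm}p{4.6cm}}
\toprule
 & Wang and Honorio \cite{WH} & Section \ref{sec:proof}\\
\midrule
Dual variable & closed form with an inverse sample covariance and a projection & one identity, with neither\\
Estimation error & separate three-term bound, in $\ell_\infty$ & one inequality, in $\ell_2$\\
Task perturbations & tracked through three terms & merged with the noise\\
Quoted tools & Orlicz calculus, the theorem of \cite{GSS}, covariance concentration, Hoeffding & Hoeffding, nets of the sphere\\
Factor of $\sigma_\Delta\sigma_x^2$ in $\lambda$ & $k^{5/2}l^{3/2}$ & $k$\\
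\bottomrule
\end{tabular}
\end{table}

This paper makes two contributions. The first is the short proof, which is given in full in Section \ref{sec:proof}. The second concerns the statement. Appendix B of \cite{WH} regresses each inactive covariate on the active ones and treats the residual as independent of them. This is valid for the Gaussian designs of \cite{W}, but not for general sub-Gaussian designs. We make the hypothesis explicit, and our two appendices determine when it can be dropped.

\section{Method}

We recall the model and the estimator, and then the statement to be proved.

\subsection{Problem setting}

Let $w^*\in\R^p$ have support $S$, with $|S|=k\ge1$ and $p-k\ge3$. Write $\R^S$ for the vectors in $\R^p$ that vanish outside $S$. We observe
\[
y_{it}=x_{it}^\top(w^*+\Delta_i)+\epsilon_{it},\qquad i=1,\dots,T,\quad t=1,\dots,l,
\]
where $\Delta_i\in\R^S$ is the random perturbation of task $i$. Put $n=Tl$ and $L=\log(p-k)\ge 1$. Stack the data into $X\in\R^{n\times p}$ and $y\in\R^n$, and set $\hat\Sigma=X^\top X/n$ and $\Sigma=\E\hat\Sigma$.

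We call $Z$ \emph{$\sigma$-sub-Gaussian} if $\|Z\|_{L^s}\le\sigma\sqrt s$ for all $s\ge2$. Having variance proxy $\sigma^2$ implies this, up to an absolute factor in $\sigma$. The assumptions are as follows.
\begin{itemize}
\item[(A1)] The $T$ tasks are independent, and so are the $n$ pairs $(x_{it},\epsilon_{it})$. Also $\E[x_{it}\epsilon_{it}]=0$ and $\E[x_{it}x_{it}^\top\Delta_i]=0$.
\item[(A2)] Each $\epsilon_{it}$ is $\sigma_\epsilon$-sub-Gaussian, each entry of $\Delta_i$ is $\sigma_\Delta$-sub-Gaussian, and $u^\top x_{it}$ is $\sigma_x$-sub-Gaussian for every unit vector $u$.
\item[(A3)] We have $\kappa:=\lambda_{\min}(\Sigma_{SS})>0$. For some $\gamma\in(0,1]$ and all $j\notin S$, the vector $a_j:=\Sigma_{SS}^{-1}\Sigma_{Sj}$, viewed in $\R^S$, satisfies $\|a_j\|_1\le1-\gamma$.
\end{itemize}
Assumption (A1) spells out the independence and centering used in \cite[Section 4.5 and Appendix C]{WH}. It holds whenever all the $x_{it},\epsilon_{it},\Delta_i$ are independent and the $\epsilon_{it},\Delta_i$ have mean zero. The entries of $\Delta_i$ may be dependent, and the law of the covariates may vary between tasks.

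For $j\notin S$, let $e_j$ be the $j$th basis vector and define
\[
v_j=e_j-a_j,\qquad E_j=Xv_j .
\]
Then $\|v_j\|_2\le2$, and $E_j$ is the residual of column $j$ after population regression on the active columns $X_S$. The further property used in \cite[Appendix B]{WH} is
\begin{itemize}
\item[(I)] For every $j\notin S$, the vector $E_j$ has mean zero and is independent of $(X_S,y)$.
\end{itemize}
It enters there when the inner product of $E_j$ with a data-dependent vector is given the variance proxy it would have for a fixed vector. If $X$ is centered and independent of $(\Delta,\epsilon)$, then (I) holds for Gaussian rows with a common covariance, and also whenever $X_{S^c}$ is independent of $X_S$.

\subsection{The pooled estimator}

For $\lambda>0$, the pooled LASSO $\hat w$ minimizes
\begin{equation}\label{lasso}
F(w)=\frac1{2n}\|y-Xw\|_2^2+\lambda\|w\|_1
\end{equation}
over $\R^p$. In our notation, Theorem 3.1 of \cite{WH} reads as follows.
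\begin{itemize}
\item[(WH)] If $n\ge CkL$ and $\lambda\ge C\lambda_0$, where
\[
\lambda_0=\max\Big(\sigma_\epsilon\sigma_x\sqrt{L/n},\ \ \sigma_\Delta\sigma_x^2k^{5/2}l^{3/2}\sqrt{L/T},\ \ \sigma_\Delta\sigma_x^2k^{5/2}l^{3/2}L^{3/2}/T\Big),
\]
then $\Supp(\hat w)\subseteq S$ and $\|\hat w-w^*\|_\infty\le c_3\lambda\sqrt k$ with probability at least $1-c_1e^{-c_2L}$.
\end{itemize}
As in the original proof, the constants may depend on $\gamma$, $\kappa$ and $\sigma_x$.

\section{Main results}

Define
\[
\rho(q)=\sigma_\epsilon\sigma_x\sqrt{\frac qn}+k\,\sigma_\Delta\sigma_x^2\Big(\sqrt{\frac qT}+\frac{q^{3/2}}T\Big).
\]
Below, $C_0$ is a sufficiently large constant that depends only on $\gamma$ and $\sigma_x^2/\kappa$. We begin with the theorem under the hypotheses of its original proof.

\begin{theorem}\label{main}
Assume (A1)--(A3) and (I). If $n\ge C_0kL$ and $\lambda\ge C_0\rho(L)$, then with probability at least $1-6e^{-L}$ the minimizer $\hat w$ of \eqref{lasso} is unique, and
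\begin{enumerate}
\item $\Supp(\hat w)\subseteq S$;
\item $\|\hat w-w^*\|_\infty\le\|\hat w-w^*\|_2\le4\lambda\sqrt k/\kappa$.
\end{enumerate}
\end{theorem}

Since $\rho(L)\le3\lambda_0$, this contains (WH). The next result removes (I). It changes only the last step of the proof; see Appendix \ref{app:general}.

\begin{theorem}\label{general}
Assume only (A1)--(A3), and put $\delta=\sqrt{(k+L)/n}$. If
\[
n\ge C_0(kL+k^{3/2})\qquad\text{and}\qquad\lambda\ge C_0\big(\rho(L)+\delta\rho(k+L)\big),
\]
then the conclusions of Theorem \ref{main} hold with probability at least $1-6e^{-L}$. In particular, (WH) holds without (I) when $k=O(L^2)$.
\end{theorem}

The term $k^{3/2}$ is necessary, even for identical noiseless tasks. The following lower bound is proved in Appendix \ref{app:counter}.

\begin{theorem}\label{counter}
Let $4k\le n\le k^{3/2}/5$ and $\Delta_i=0$, $\epsilon_{it}=0$. There is a design with i.i.d.\ centered rows that satisfies (A1)--(A3) with $\sigma_x^2=2$, $\kappa=1/2$, $\gamma=1$, and has the following property. For every $\lambda>0$ and $w^*\in\R^S$, with probability at least $1-13/\sqrt k$, no minimizer of \eqref{lasso} is positive on $S$ and zero outside $S$.
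\end{theorem}

\begin{remark}[The range of (WH) without (I)]
Let $L\to\infty$ and $k/L^2\to\infty$, for instance with $p=k^2$. Given any constants in (WH), take $l=k$, $T=\lceil CL\rceil$, any admissible $\lambda$, and $w^*_j=2c_3\lambda\sqrt k$ for $j\in S$. The conclusions of (WH) force $\hat w$ to be positive on $S$ and zero elsewhere. By Theorem \ref{counter}, their probability tends to $0$ rather than $1$. So outside the range $k=O(L^2)$, some hypothesis such as (I) is unavoidable.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Replacing $(x,w,\Delta,\lambda)$ by $(x/\sigma_x,\sigma_xw,\sigma_x\Delta,\lambda/\sigma_x)$, we may assume $\sigma_x=1$. The symbol $\lesssim$ hides factors that depend only on $\gamma$ and $\kappa$, and never on $C_0$. Put
\[
D=\hat\Sigma-\Sigma,\qquad g=\frac1nX^\top(y-Xw^*).
\]
The noise and the perturbations enter only through $g$. We first derive the conclusions from four bounds, (B1)--(B4), and then show that these bounds hold with high probability.

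\subsection{Primal-dual witness and estimation error}\label{sec:witness}

Suppose that
\[
\text{(B1)}\quad\|D_{SS}\|_{\rm op}\le\kappa/2,\qquad\qquad\text{(B2)}\quad\|g_S\|_2\le\lambda\sqrt k .
\]
By (B1), $\hat\Sigma_{SS}\succeq(\kappa/2)I$, so $F$ has a unique minimizer $\tilde w$ on $\R^S$. Following \cite{W}, set
\[
h=\tilde w-w^*,\qquad z=\frac{X^\top(y-X\tilde w)}{n\lambda}=\frac{g-\hat\Sigma h}{\lambda}.
\]
Optimality on $\R^S$ means that $\|z_S\|_\infty\le1$ and $z^\top\tilde w=\|\tilde w\|_1$. Since $h\in\R^S$,
\[
\frac\kappa2\|h\|_2^2\le h^\top\hat\Sigma h=h^\top(g-\lambda z)\le2\lambda\sqrt k\,\|h\|_2 .
\]
Therefore
\begin{equation}\label{error}
\|h\|_2\le\frac{4\lambda\sqrt k}\kappa,\qquad\frac1n\|Xh\|_2^2\le\frac{8\lambda^2k}\kappa .
\end{equation}
It remains to show that $\tilde w$ is the unique minimizer on all of $\R^p$.

\subsection{Strict dual feasibility}\label{sec:dual}

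Suppose also that
\[
\text{(B3)}\quad\max_{j\notin S}|v_j^\top g|\le\gamma\lambda/3,\qquad\qquad\text{(B4)}\quad\max_{j\notin S}|v_j^\top\hat\Sigma h|\le\gamma\lambda/3 .
\]
For $j\notin S$ we have $e_j=a_j+v_j$, so
\[
z_j=a_j^\top z+\frac{v_j^\top g-v_j^\top\hat\Sigma h}\lambda,\qquad\text{and hence}\qquad|z_j|\le1-\gamma+\frac{2\gamma}3<1 .
\]
Expanding the square in \eqref{lasso} gives, for every $w\in\R^p$,
\[
F(w)-F(\tilde w)=\frac1{2n}\|X(w-\tilde w)\|_2^2+\lambda\big(\|w\|_1-z^\top w\big).
\]
The last term is positive if $w\notin\R^S$. Thus $\hat w=\tilde w$ is the unique minimizer, and \eqref{error} gives the error bound.

\subsection{A moment inequality}

One lemma handles both $D$ and $g$. The inequality is known; see \cite{HMO,La} for sharper forms. We prove it by stopping Bernstein's classical expansion at order $q$.

\begin{lemma}\label{moment}
Let $\alpha\in\{1,3/2\}$, and let $Z_1,\dots,Z_m$ be independent with $\|Z_i\|_{L^s}\le Ms^\alpha$ for all $s\ge2$. Then, for an absolute constant $C$ and all $q\ge2$,
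\[
\Big\|\sum_i(Z_i-\E Z_i)\Big\|_{L^q}\le CM\big(\sqrt{mq}+q^\alpha\big).
\]
\end{lemma}

\begin{proof}
At the cost of a constant factor, assume that $\E Z_i=0$, $M=1$ and $q$ is an even integer. Put $b=q^{\alpha-1}$ and $1/\theta=12(\sqrt{m/q}+b)$. For integers $2\le s\le q$, the bound $s!\ge(s/e)^s$ gives
\[
\E|Z_i|^s/s!\le e^ss^{(\alpha-1)s}\le e^s\,s\,b^{s-2}\le6^sb^{s-2}.
\]
In the multinomial expansion of $\E(\sum_iZ_i)^q$, every term containing a first power vanishes. Since $6\theta b\le1/2$,
\[
\frac{\theta^q}{q!}\,\E\Big(\sum_iZ_i\Big)^q\le\prod_i\Big(1+\sum_{s=2}^q\frac{\theta^s\,\E|Z_i|^s}{s!}\Big)\le(1+72\theta^2)^m\le e^{q/2}.
\]
Taking $q$th roots gives $\|\sum_iZ_i\|_{L^q}\le\sqrt e\,q/\theta$.
\end{proof}

Fix unit vectors $u,v$. Grouping the perturbation terms by task, as in \cite{WH}, write
\[
u^\top\hat\Sigma v=\frac1n\sum_{i,t}(u^\top x_{it})(v^\top x_{it}),\qquad
u^\top g=\frac1n\sum_{i,t}(u^\top x_{it})\epsilon_{it}+\frac1T\sum_iZ_i,
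\]
where $Z_i=\frac1l\sum_t\sum_{j\in S}(u^\top x_{it})\,x_{it,j}\,\Delta_{i,j}$. By (A1), each of the three displayed sums has independent terms, and the last two are centered. By the H\"older and triangle inequalities, their terms have $L^s$ norms at most $2s$, $2\sigma_\epsilon s$ and $k\sigma_\Delta(3s)^{3/2}$, respectively. Lemma \ref{moment} yields
\begin{equation}\label{scalar}
\|u^\top Dv\|_{L^q}\lesssim\sqrt{q/n},\qquad\|u^\top g\|_{L^q}\lesssim\rho(q)\qquad(2\le q\le n).
\end{equation}

\subsection{Bounds (B1)--(B4)}\label{sec:bounds}

We use Markov's inequality in the form $\mathbb P(|W|>e\|W\|_{L^q})\le e^{-q}$, and two textbook facts \cite[Sections 2.6, 4.2 and 4.4]{V}.
\begin{itemize}
\item \emph{Nets.} There is a set $\mathcal N$ of at most $9^m\le e^{3m}$ unit vectors in $\R^m$ such that $\|A\|_{\rm op}\le2\max_{u\in\mathcal N}|u^\top Au|$ for all symmetric $A$, and $\|b\|_2\le2\max_{u\in\mathcal N}|u^\top b|$ for all $b$.
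\item \emph{Hoeffding's inequality.} If $E$ has independent, centered, $\sigma$-sub-Gaussian entries and $b$ is fixed, then $\mathbb P(|E^\top b|>C\sigma\sqrt q\,\|b\|_2)\le2e^{-q}$ for all $q>0$, with $C$ absolute.
\end{itemize}

\textbf{(B1).} Apply \eqref{scalar} with $q=3k+L$ at each point of a net in $\R^S$. Except with probability $e^{-L}$, we get $\|D_{SS}\|_{\rm op}\lesssim\sqrt{(k+L)/n}\lesssim C_0^{-1/2}$.

\textbf{(B2).} Take $q=2L$. The triangle inequality in $L^{q/2}$ gives
\[
\big\|\,\|g_S\|_2\big\|_{L^q}^2\le\sum_{j\in S}\|g_j\|_{L^q}^2\lesssim k\rho(L)^2 .
\]
So $\|g_S\|_2\lesssim\lambda\sqrt k/C_0$ except with probability $e^{-2L}$.

\textbf{(B3).} Apply \eqref{scalar} with $q=2L$ to the $e^L$ vectors $v_j$. Except with probability $e^{-L}$, we get $\max_j|v_j^\top g|\lesssim\lambda/C_0$.

\textbf{(B4).} Condition on $(X_S,y)$. This determines whether (B1) and (B2) hold, and when they do, it fixes the vector $Xh$. By (I), the entries of $E_j$ remain independent, centered and $2$-sub-Gaussian. Apply Hoeffding's inequality with $q=2L$, and then \eqref{error}. Except with conditional probability $2e^{-L}$, every $j\notin S$ satisfies
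\[
|v_j^\top\hat\Sigma h|=\frac{|E_j^\top Xh|}n\lesssim\frac{\sqrt L\,\|Xh\|_2}n\lesssim\lambda\sqrt{\frac{kL}n}\le\frac\lambda{\sqrt{C_0}} .
\]

For large $C_0$, all four bounds therefore hold with probability at least $1-5e^{-L}$. This proves Theorem \ref{main}. \qed

\section{Discussions}

The proof separates the two sources of difficulty in the theorem. The differences between tasks matter only in the bound on $u^\top g$ in \eqref{scalar}, so any improvement there passes directly to $\lambda$. For example, suppose that $\Delta_i$ is independent of the covariates. Conditioning on it gives $\|x_{it}^\top\Delta_i\|_{L^s}\le\sigma_x\sigma_\Delta\sqrt k\,s$, and the factor $k$ in $\rho$ becomes $\sqrt k$.

Property (I) matters only in (B4), where it would be enough for $E_j$ to satisfy Hoeffding's bound conditionally on $(X_S,y)$. Without such a property, the pooled LASSO can need order $k^{3/2}$ samples. This already happens for a single task, so it is caused by the design and not by pooling. Theorem \ref{counter} concerns only the LASSO and places no limit on other estimators.

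\appendix

\section{Proof of Theorem \ref{general}}\label{app:general}

We keep the notation of Section \ref{sec:proof}. Bounds (B1)--(B3) did not use (I), and they hold except with probability $3e^{-L}$. To obtain (B4), we compare $\tilde w$ with the population LASSO. That estimator is used in \cite{JM}, and the splitting in \eqref{split} appears in the asymptotic analysis of \cite{MP}.

Let $\bar w$ minimize $\frac12(w-w^*)^\top\Sigma(w-w^*)+\lambda\|w\|_1$ over $\R^S$. Put $\bar h=\bar w-w^*$ and $\bar z=-\Sigma\bar h/\lambda$. These vectors are deterministic, and $\bar z_S$ is a subgradient of $\|\cdot\|_1$ at $\bar w_S$. From $\kappa\|\bar h\|_2^2\le-\lambda\bar h^\top\bar z$ we get $\|\bar h\|_2\le\lambda\sqrt k/\kappa$.

By \eqref{scalar}, each of the following bounds fails with probability at most $e^{-L}$:
\[
\max_{j\notin S}\|D_{S\cup\{j\},S\cup\{j\}}\|_{\rm op}\lesssim\delta,\qquad
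\|g_S\|_2\lesssim\rho(k+L),\qquad
\max_{j\notin S}|v_j^\top D\bar h|\lesssim\lambda\sqrt{kL/n}.
\]
For the first, use a net in each $\R^{S\cup\{j\}}$ and $q=3(k+1)+2L$. For the second, use a net in $\R^S$ and $q=3k+L$. For the third, use $q=2L$. Assume these bounds and (B1)--(B3).

Let $d=\tilde w-\bar w=h-\bar h\in\R^S$. Subgradients of a convex function are monotone, so
\[
0\le\lambda d^\top(z-\bar z)=d^\top(g-Dh)-d^\top\Sigma d .
\]
Together with \eqref{error}, this gives $\|d\|_2\lesssim\rho(k+L)+\delta\lambda\sqrt k$. The definition of $a_j$ gives $v_j^\top\Sigma h=0$. Hence
\begin{equation}\label{split}
|v_j^\top\hat\Sigma h|=|v_j^\top D\bar h+v_j^\top Dd|\lesssim\lambda\sqrt{\frac{kL}n}+\delta\rho(k+L)+\lambda\,\frac{(k+L)\sqrt k}n\lesssim\frac\lambda{\sqrt{C_0}} .
\end{equation}
For large $C_0$ this is (B4), and Sections \ref{sec:witness} and \ref{sec:dual} give the conclusions.

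For the last assertion, suppose that $n\ge2C_0(kL+k^2/L)$. When $k=O(L^2)$, this is the sample size condition of (WH). Since $kL+k^2/L\ge2k^{3/2}$, the hypothesis on $n$ holds. We also have $\delta\le1$, $(k+L)/n\le\sqrt{L/n}$ and $k+L\le2kL$, so
\[
\delta\rho(k+L)\le\sigma_\epsilon\sigma_x\sqrt{\frac Ln}+(2k)^{3/2}k\,\sigma_\Delta\sigma_x^2\Big(\sqrt{\frac LT}+\frac{L^{3/2}}T\Big)\le7\lambda_0 .
\]
Thus $\lambda\ge10C_0\lambda_0$ implies the hypothesis on $\lambda$. \qed

\section{Proof of Theorem \ref{counter}}\label{app:counter}

The example rests on the familiar bias of order $k/n$ of least squares in a misspecified regression. The sign vector magnifies this bias by a factor $\sqrt k$.

\textbf{The design.} Let $S=\{1,\dots,k\}$ and $u=(1,\dots,1)^\top/\sqrt k\in\R^k$. Take independent standard Gaussian arrays $\zeta\in\R^n$ and $G\in\R^{n\times k}$, and an independent $n\times n$ diagonal matrix $J$ of i.i.d.\ uniform signs. Set
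\[
B=\tfrac12(I-J)\,G\,(I-uu^\top),\qquad X_S=\zeta u^\top+B,\qquad X_{k+1}=J\zeta,
\]
and fill the other columns with independent standard Gaussians. The rows are i.i.d. Given its sign, each row is a centered Gaussian vector with covariance at most $2I$, so we may take $\sigma_x^2=2$. Moreover, $\Sigma_{SS}=\frac12(I+uu^\top)$ and $\Sigma_{S^cS}=0$, so $\kappa=1/2$ and $\gamma=1$.

\textbf{The dual variable.} Let $H$ be the orthogonal projection onto the column space of $B$. Note that $Bu=0$ and $JH=-H$. Suppose that a minimizer $\hat w$ is positive on $S$ and zero elsewhere, and let $r=X(w^*-\hat w)$ be its residual. The optimality conditions give
\[
X_S^\top r=n\lambda\sqrt k\,u,\qquad|X_{k+1}^\top r|\le n\lambda .
\]
The first condition says that $B^\top r=0$ and $\zeta^\top r=n\lambda\sqrt k$. Since $r$ lies in the span of $\zeta$ and the columns of $B$, it follows that $r=c(I-H)\zeta$ with $c\|(I-H)\zeta\|_2^2=n\lambda\sqrt k$. The second condition then implies
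\begin{equation}\label{ratio}
\sqrt k\;\frac{\zeta^\top J\zeta+\|H\zeta\|_2^2}{\|(I-H)\zeta\|_2^2}\le1 .
\end{equation}

\textbf{The probability.} The range of $n$ forces $k\ge400$. We apply Chebyshev's inequality four times.
\begin{itemize}
\item $J$ has at least $k$ negative entries, except with probability $4/n$.
\item In that case $H$ has rank $k-1$ almost surely, and $\|H\zeta\|_2^2$ is conditionally $\chi^2_{k-1}$. It is at least $3k/4$, except with probability $50/k$.
\item $\zeta^\top J\zeta$ has mean $0$ and variance $3n$. It is at least $-k/4$, except with probability $48n/k^2$.
\item $\|\zeta\|_2^2\le2n$, except with probability $2/n$.
\end{itemize}
These probabilities sum to at most $13/\sqrt k$. Outside the exceptional events, the left side of \eqref{ratio} is at least $k^{3/2}/(4n)\ge5/4$, so no such minimizer exists. \qed

\end{document}
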